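# Sharp data length for identifying uniformly stable diffusively coupled networks of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** One excitation signal is known to suffice for consistent identification of a fully measured diffusively coupled linear network. This paper determines how long the experiment must last. The networks considered have bounded degree, bounded components, masses and couplings bounded away from zero, and a uniform stability margin. The disturbances are well-conditioned Gaussian moving averages of known order, have unknown spatial correlation, and are uniformly coprime with the dynamics.

Near every such network with $L$ nodes, recovering the topology and all components within $\varepsilon$ from one excitation takes a data length of order $t_{\rm cov}/(L\varepsilon^2)$. Here $t_{\rm cov}$ is the cover time of the graph. This follows from matching upper and lower bounds for arbitrary sets of excited and target nodes. If the noise model is unrestricted, the required length is instead at least exponential in the distance to the excitation.

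## I. Introduction

### A. Diffusively coupled networks

In mechanical, electrical and thermal networks, nodes interact through differences of their signals. After discretization with the backward difference $\Delta=1-q^{-1}$, the node signals $w_1,\dots,w_L$ obey

$$
\sum_{\ell=0}^{n}x_{j,\ell}\Delta^\ell w_j+\sum_{k\in\mathcal N_j}\sum_{\ell=0}^{n-1}y_{jk,\ell}\Delta^\ell(w_j-w_k)=(Br)_j+v_j. \tag{1}
$$

Here $\mathcal N_j$ is the set of neighbors of $j$, $r$ is a measured excitation, and $v$ is a disturbance. The coefficients $x_{j,\ell}$ and $y_{jk,\ell}=y_{kj,\ell}$ are the physical components. We call $m_j:=x_{j,n}$ the mass of node $j$. For $n=2$, (1) is a mass-spring-damper network.

### B. Network identification

Kivits and Van den Hof [1] showed that, under coprimeness and normalization conditions, the symmetry of (1) permits consistent identification from one excitation signal. They treated partial instrumentation in [2]. Their stated program includes deciding which nodes to excite and finding the attainable variance. In their four-node simulation, one excitation gives much larger variances than three. The behavior in large networks was left open.

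Finite-sample theory covers unstructured systems, which need at least $L$ samples [3], and sparse systems, for which order $\log L$ samples can suffice [4]–[6]. Exponential lower bounds are known for under-excited systems [7], and Cramér–Rao bounds for Laplacian estimation are given in [8]. These works do not treat the unknown scale $m_j$ of each equation, on which all component values depend.

The closest statistical results concern estimation from relative measurements, where the variance is an effective resistance [9], and ranking from pairwise comparisons [10]–[12]. There the graph is given and its edges supply independent observations. In (1), both the graph and the edge information must be extracted from one dependent trajectory.

### C. Research objective and contribution

The objective is the smallest data length $N^*$ that yields the topology and, within $\varepsilon$, all components at a target set $J$ of nodes. Under the uniformity conditions of Definition 2, Theorem 2 shows that

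$$
N^*\asymp\log L+\frac{\log(2|J|)+(\mathbb E\max_{j\in J}|\eta_j|)^2}{\varepsilon^2}.
$$

Here $\eta$ is the Gaussian free field of the graph, pinned at the nodes that are excited or have a known mass. With one excitation and all nodes as targets, $\varepsilon^2N^*$ has order $L$ on a chain, $\log^2L$ on a square grid, and $\log L$ on a cubic grid.

The mechanism is as follows. The response to the excitation decays exponentially with distance, but the disturbances reveal every equation in (1) up to scale. Symmetry then gives $m_j/m_k$ on each edge, and the excitation only has to fix one mass.

Two difficulties arise in making this sharp.

- A bias of order $1/N$ per edge can accumulate along paths, which is fatal when $N\asymp\log L$. We construct edge estimates whose errors are martingales up to an exponentially small remainder. This extends the predictable reweighting of Deshpande et al. [13] to nonlinear functions of instrumental variable parameters.
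- The lower bound must capture the maximum of $\eta$ on every graph. We obtain it from a curvature bound on the likelihood and the Gaussian correlation inequality [14].

Sections II and III give the model and the set-up. Section IV presents the algorithm, and Section V proves its optimality. Section VI contains examples, and Section VII discusses the assumptions.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. For a row-valued power series it is the Euclidean norm of all coefficients. The constants $c>0$ and $\rho\in(0,1)$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may change between occurrences. They depend only on the numbers $n,n_c,\nu,\kappa$ introduced below.

## II. Physical network

### A. Network model

**Definition 1 (Network model).** Let $G$ be a connected graph on $V=\{1,\dots,L\}$, $L\ge2$. Write (1) as

$$
A(q^{-1})w(t)=Br(t)+v(t),\qquad v(t)=C(q^{-1})e(t),
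$$

with $C(\zeta)=I+C_1\zeta+\dots+C_{n_c}\zeta^{n_c}$. A known nonempty set $R$ of *reference nodes* is given. Each reference node has a known mass or its own excitation $r_j$ with unit gain. The matrix $B$ selects the excited nodes.

The sequences $r$ and $e$ are independent, centered, white and Gaussian, with covariances $I$ and $\Lambda$. All signals vanish for $t\le0$. The data are $w(t),r(t)$ for $1\le t\le N$. The graph, the other components, $C$ and $\Lambda$ are unknown.

**Definition 2 (Model set).** Fix integers $n\ge1$, $n_c\ge0$, $\nu\ge n$ and $\kappa\ge2$. The set $\mathcal M_\kappa$ consists of the networks that satisfy the following conditions.

1. All degrees are at most $\kappa$, and all components lie in $[0,\kappa]$. Moreover, $m_j\ge1/\kappa$, and $\bar y_{jk}:=\sum_\ell y_{jk,\ell}\ge1/\kappa$ on every edge.
2. $\|A(\zeta)^{-1}\|\le\kappa$ and $\|C(\zeta)^{-1}\|\le\kappa$ for $|\zeta|\le1$. Each $C_k$ has absolute row and column sums at most $\kappa$, and $\kappa^{-1}I\preceq\Lambda\preceq\kappa I$.
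3. Consider the Sylvester map $(a,b)\mapsto Aa+Cb$ on vector polynomials with $\deg a<\nu+n_c-n$ and $\deg b<\nu$. As a map to vector polynomials of degree less than $\nu+n_c$, it has a right inverse of norm at most $\kappa$.

*Remark 1.* Condition 3 is a quantitative form of left coprimeness. It holds automatically for $n_c=0$.

For $n=2$, a bound on $A^{-1}$ independent of $L$ follows from Condition 1 if all $x_{j,0}\ge1/\kappa$. Indeed, for a unit vector $a$, the form $a^*Aa$ is a quadratic in $1-\zeta$ with nonnegative bounded coefficients, the outer two at least $1/\kappa$. It has no zero in $|\zeta|\le1$, and compactness gives a uniform lower bound.

**Lemma 1.** *The $i$-th Taylor coefficients of $A^{-1}$ and $C^{-1}$ have norm $O(\rho^i)$. The covariance of the whole data record has eigenvalues $\asymp1$, and that of $(v(t))_{t\le N}$ is at least $\kappa^{-3}I$. Second moments at time $t$, with bounded lags, are within $O(\rho^t)$ of their stationary values.*

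*Proof.* The coefficients of $A$ and $C$ are bounded, so the inverses remain bounded on a disc of fixed radius larger than one. Cauchy's estimate gives the first and last claims. The triangular Toeplitz matrix of a causal filter has norm at most the supremum of the filter on the unit disc. Applying this to $A$, $C$ and their inverses gives the others. ∎

We will also use the standard bound

$$
\mathbb P\big(\|X\|^2>c(k+u)\big)\le e^{-u} \tag{2}
$$

for a centered Gaussian vector $X$ of dimension $O(k)$ whose covariance has norm $O(1)$.

### B. The free field

**Definition 3 (Graph complexity).** Let $\mathcal L_R$ be the unweighted Laplacian of $G$ with the rows and columns in $R$ deleted. The *free field* $\eta$ is zero on $R$ and is centered Gaussian with covariance $\mathcal L_R^{-1}$ elsewhere. For nonempty $J\subseteq V$, put

$$
\mathcal K(J)=\log(2|J|)+\Big(\mathbb E\max_{j\in J}|\eta_j|\Big)^2 .
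$$

The variance of $\eta_j$ is the effective resistance $R_{\rm eff}(j,R)\le L$ when every edge is a unit resistor. On an edge, $\eta_j-\eta_k$ has variance at most one.

## III. Identification set-up

### A. Regression form

Let $\varphi(t)$ collect $r(t)$ and all $\Delta^\ell w_k(t)$ with $\ell<n$. Dividing (1) by $m_j$ gives

$$
\Delta^nw_j(t)=\varphi(t)^\top\theta_j+v_j(t)/m_j. \tag{3}
$$

The vector $\theta_j$ has at most $s:=n(\kappa+1)+1$ nonzero entries. They are

$$
\theta_{j;k,\ell}=\frac{y_{jk,\ell}}{m_j}\quad(k\in\mathcal N_j),\qquad
\theta_{j;j,\ell}=-\frac{x_{j,\ell}+\sum_ky_{jk,\ell}}{m_j},
$$

and $\theta_{j;r}=1/m_j$ if $j$ is excited.

The regressor is correlated with $v_j(t)$, so instruments are needed. Let $z(t)$ collect $w(t-\tau)$ for $n_c<\tau\le D$ and $r(t-\tau)$ for $0\le\tau\le D$. With $\bar{\mathbb E}$ the stationary expectation, put

$$
\Gamma=\bar{\mathbb E}\,z\varphi^\top,\qquad \gamma_j=\bar{\mathbb E}\,z\,\Delta^nw_j .
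$$

Since $z(t)$ is independent of $v(t)$, we have $\gamma_j=\Gamma\theta_j$.

### B. Data informativity

**Proposition 1 (Data informativity).** *There is a constant $D$ such that $\|\Gamma a\|_\infty\gtrsim\|a\|$ for all $a$ with at most $2s$ nonzero entries.*

*Proof.* Work with the stationary signals, and put $\beta=\|\Gamma a\|_\infty$. Write $a^\top\varphi=a_w(q^{-1})w+a_rr$ with $\deg a_w<n$. Then $\|a_w\|+\|a_r\|\asymp\|a\|$. Expand

$$
a_wA^{-1}C=p+\zeta^{n_c+1}h,\qquad\deg p\le n_c .
$$

We first show that $\|a_w\|\lesssim\|h\|$. Condition 3 gives polynomial matrices $U,W$ of bounded degree and norm with $AU+CW=I$. Hence

$$
u:=a_wA^{-1}=a_wU+pW+\zeta^{n_c+1}hW ,
$$

so the Taylor coefficients $u_i$ are $O(\|h\|)$ for $i\ge\nu+n_c$. Also, $\sum_{\ell=0}^nu_{i-\ell}A_\ell=0$ for $i\ge n$, and $A_n=(-1)^n\operatorname{diag}(m_j)$ has a bounded inverse. Running this recursion backwards for $\nu+n_c$ steps bounds the remaining $u_i$. Thus $a_w=uA$ has norm $O(\|h\|)$.

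Next let $\xi(t)=h(q^{-1})e(t-n_c-1)$, so that $\bar{\mathbb E}[a^\top\varphi\,\xi]\ge\|h\|^2/\kappa$. The signal $\xi(t)$ is also the output of the filter $k=hC^{-1}[A,\,-B]$ applied to $(w,r)$ at time $t-n_c-1$. Its coefficients satisfy $\|k_i\|\lesssim\rho^i\|a_w\|$.

By diagonal dominance, $A_0^{-1}$ has absolute row sums at most $\kappa$. The coefficients of $A$ and $C$ have bounded row sums as well, and $a_w$ is sparse. Therefore $\sum_{i\le D}\|k_i\|_1\le c_D\|a_w\|$, with $c_D$ independent of $L$. Splitting $\xi$ into lags up to $D$ and the rest gives

$$
\|a_w\|^2\lesssim\|h\|^2\lesssim\|a_w\|\big(c_D\beta+\rho^D\|a\|\big).
$$

Finally, $\bar{\mathbb E}[a^\top\varphi\,r^\top]=a_w(0)A_0^{-1}B+a_r$, so sparsity gives $\|a_r\|\lesssim\beta+\|a_w\|$. Altogether $\|a\|\lesssim(1+c_D)\beta+\rho^D\|a\|$, with an implicit constant independent of $D$. A large constant $D$ absorbs the last term. ∎

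This $D$ is fixed from now on.

**Lemma 2 (Sample averages).** *Let $a,a'$ be entries of $z$, $\varphi$ or $\Delta^nw$. Let $I_1,\dots,I_M$ be disjoint intervals of length $b$ in $[1,N]$, and put*

$$
\Omega=\frac1M\sum_{i=1}^M\Big|\frac1b\sum_{t\in I_i}a(t)a'(t)-\bar{\mathbb E}\,aa'\Big| .
$$

*If $0<\delta<1$ and $b\ge c/\delta^2$, then $\mathbb P(\Omega>\delta)\le2e^{-\delta^2Mb/c}$.*

*Proof.* The $2Mb$ signal values form a Gaussian vector $X$ with bounded covariance. Each block average has bias and variance $O(1/b)$, so $\mathbb E\Omega\lesssim b^{-1/2}$.

By (2), $X$ lies in a ball of radius $O(\sqrt{Mb})$, except with probability $e^{-Mb}$. On this ball, $\Omega$ has Lipschitz constant $O((Mb)^{-1/2})$. Compose $\Omega$ with the projection onto the ball. The resulting function has the same Lipschitz constant and median $O(b^{-1/2})$. Gaussian concentration [15] gives the claim. ∎

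## IV. A multi-step algorithm

The first half of the data gives the topology and a coarse model. The second half gives accurate local estimates, which are then scaled globally.

### Step 1: Estimating the topology

Let $\hat\Gamma$ and $\hat\gamma_j$ be the sample versions of $\Gamma$ and $\gamma_j$ over $t\le N/2$. Choose $\bar\theta_j$ to minimize $\|\hat\gamma_j-\hat\Gamma\theta\|_\infty$ over vectors with at most $s$ nonzero entries. Criteria of this kind are standard in sparse instrumental variable regression [16]. Declare $k\ne j$ a neighbor of $j$ if $\sum_\ell\bar\theta_{j;k,\ell}\ge1/(2\kappa^2)$.

From here on, $\theta_j$, $\bar\theta_j$ and $\varphi_j$ are restricted to the coordinates of $j$, its neighbors, and $r_j$ if present. In the corresponding columns of $\hat\Gamma$, select rows that form a square matrix $\hat G_j$ of maximal absolute determinant. Let $z_j(t)$ be $\hat G_j^{-1}$ times the selected entries of $z(t)$.

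**Lemma 3.** *Let $\mathcal E_1$ be the event that all entries of $\hat\Gamma-\Gamma$ and $\hat\gamma_j-\gamma_j$ are at most $\delta$ in absolute value. For sufficiently small $\delta$, on $\mathcal E_1$ the graph is correct, $\|\bar\theta_j-\theta_j\|\lesssim\delta$, and $\|\hat G_j^{-1}\|\lesssim1$.*

*Proof.* On $\mathcal E_1$, Proposition 1 also holds for $\hat\Gamma$. The criterion is $O(\delta)$ at $\theta_j$, and therefore at $\bar\theta_j$. This bounds $\bar\theta_j-\theta_j$. The graph is correct because $\sum_\ell\theta_{j;k,\ell}$ is at least $\kappa^{-2}$ on edges and zero elsewhere.

By Cramer's rule, every row of the restricted $\hat\Gamma$ is a combination of the selected rows with coefficients in $[-1,1]$. Hence $\|\hat G_ja\|_1\ge\|\hat\Gamma a\|_\infty\gtrsim\|a\|$. ∎

### Step 2: Removing the bias

At node $j$ we estimate boundedly many quantities $g(\theta_j)$:

- every coordinate of $\theta_j$;
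- $g_{jk}:=\log\sum_\ell\theta_{j;k,\ell}=\log(\bar y_{jk}/m_j)$ for $k\in\mathcal N_j$;
- $\log\theta_{j;r}=-\log m_j$, if $j$ is excited.

Divide the samples $t>N/2$ into $M\asymp N$ blocks $I_i$ of constant length $b$, each preceded by a gap of $n_c$ samples. Define the affine maps

$$
\sigma_i(u)=\frac1b\sum_{t\in I_i}z_j(t)\big[\Delta^nw_j(t)-\varphi_j(t)^\top(\bar\theta_j+u)\big].
$$

By (3), the bracket equals $v_j(t)/m_j$ at $u^*=\theta_j-\bar\theta_j$.

The idea is to start from a polynomial whose value at the unknown point $u^*$ approximates $g(\theta_j)$. Multiples of the $\sigma_i$ are added until the polynomial is almost constant. Each addition changes its value at $u^*$ only by noise.

For a polynomial $P$, write $P(u)=P(0)+\sum_lu_lP^{(l)}(u)$, assigning each nonconstant monomial to the first variable it contains. Put $\omega=1/(4n\kappa^2)$. Let $\|P\|_\omega$ be the sum of the absolute coefficients, where terms of degree $d$ are weighted by $\omega^d$. This norm is submultiplicative, and

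$$
|P|:=\|P-P(0)\|_\omega=\omega\sum_l\|P^{(l)}\|_\omega . \tag{4}
$$

Let $P_0$ be the Taylor polynomial of degree $M$ of $g(\bar\theta_j+u)$. With $\lambda=4/M$, set

$$
P_i=P_{i-1}+\mu_i\sum_lP_{i-1}^{(l)}\sigma_{i,l},\qquad
\mu_i=\min\{1,\lambda/|P_{i-1}|\}. \tag{5}
$$

The degree does not increase. The estimate is $\hat g=P_M(0)$.

**Lemma 4 (Contraction).** *Let $\chi_i=\omega^{-1}\max_l\|\sigma_{i,l}(u)+u_l\|_\omega$. If $|P_0|\le1$ and $\sum_i\chi_i\le M/2$, then $|P_M|\le\lambda e^{-M/4}$.*

*Proof.* Up to an additive constant,

$$
P_i=(1-\mu_i)P_{i-1}+\mu_i\sum_lP_{i-1}^{(l)}(\sigma_{i,l}+u_l).
$$

With $x=|P_{i-1}|$, (4) gives $|P_i|\le x+\min(x,\lambda)(\chi_i-1)$. A constant polynomial remains constant, so we may assume that all $|P_i|>0$.

Let $\Phi(x)=\log(x/\lambda)$ for $x\le\lambda$, and $\Phi(x)=x/\lambda-1$ for $x\ge\lambda$. This function is increasing and concave, with $\Phi'(x)=1/\min(x,\lambda)$. Therefore

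$$
\Phi(|P_i|)\le\Phi(|P_{i-1}|)+\chi_i-1 .
$$

Since $\Phi(|P_0|)\le M/4$, summation gives $\Phi(|P_M|)\le-M/4$. ∎

**Proposition 2 (Local estimates).** *For a suitable constant $b$, there is a random vector $Z$, indexed by all the quantities $g$ at all nodes, such that*

$$
\mathbb E\,e^{a^\top Z}\le e^{c\|a\|^2/N}\qquad\text{for all }a. \tag{6}
$$

*With probability at least $1-cL^2e^{-N/c}$, the graph is correct and $\hat g-g(\theta_j)=Z_g+O(e^{-N/c})$ for every $g$.*

*Proof.* Let $\mathcal E$ be the event on which the following all hold:

- $\mathcal E_1$ occurs;
- $\Omega\le\delta$ on the blocks $I_i$ for all pairs in Lemma 2;
- every entry of $z$ has sum of squares at most $cN$.

There are $O(L^2)$ pairs. For constant $\delta$ and $b\ge c/\delta^2$, Lemma 2 and (2) give $\mathcal E$ the stated probability. For $\mathcal E_1$, the lemma is applied with one interval.

*The remainder.* If the block averages of the signals in $\sigma_i$ are replaced by their stationary values, the coefficients of $\sigma_i(u)+u$ are $O(\delta)$ by Lemma 3. Hence $M^{-1}\sum_i\chi_i\lesssim\delta$ on $\mathcal E$, with a constant independent of $\delta$ and $b$. Fix $\delta$ so that this average is at most $1/2$ and $\|u^*\|_\infty\le\omega$. Then fix $b$.

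Each logarithm has argument at least $1/(2\kappa^2)=2n\omega$ at $\bar\theta_j$, and involves at most $n$ coordinates. Thus $|P_0|\le1$ and $|P_0(u^*)-g(\theta_j)|\le2^{-M}$. Both bounds also hold for coordinates. Lemma 4 gives $|P_M(u^*)-\hat g|\le\lambda e^{-M/4}$. Evaluating (5) at $u^*$ now yields

$$
\hat g-g(\theta_j)=\sum_t\psi_g(t)v_j(t)+O(e^{-N/c}),
$$

where $\psi_g$ vanishes outside the blocks and

$$
\psi_g(t)=\frac{\mu_i}{b\,m_j}\sum_lP_{i-1}^{(l)}(u^*)\,z_{j,l}(t),\qquad t\in I_i .
$$

Since $\mu_i|P_{i-1}|\le\lambda$, (4) gives $|\psi_g(t)|\lesssim\|z_j(t)\|/N$. On $\mathcal E$ we therefore have $\sum_t\psi_g(t)^2\le c_0/N$ for a constant $c_0$.

*The martingale.* Let $\tilde\psi_g(t)=\psi_g(t)$ if $\mathcal E_1$ occurs and $\sum_{t'\le t}\psi_g(t')^2\le c_0/N$. Otherwise let it be zero. Put $Z_g=\sum_t\tilde\psi_g(t)v_j(t)$, which agrees with the preceding sum on $\mathcal E$.

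Let $\mathcal F_t$ be generated by all of $r$ and by $e$ up to time $t$. The gaps and the instrument lags make $\tilde\psi_g(t)$ measurable with respect to $\mathcal F_{t-n_c-1}$.

Given $a$, let $\Psi_j(t)$ be the sum of $a_g\tilde\psi_g(t)$ over the boundedly many $g$ at node $j$. Then

$$
a^\top Z=\sum_tH(t)^\top e(t),\qquad H(t)=\sum_{k=0}^{n_c}C_k^\top\Psi(t+k).
$$

The vector $H(t)$ is $\mathcal F_{t-1}$-measurable, and $\sum_t\|H(t)\|^2\lesssim\|a\|^2/N$ holds surely. The exponential martingale $\exp\sum_t(H^\top e-\frac12H^\top\Lambda H)$ has mean one, which proves (6). ∎

### Step 3: Obtaining the masses

Symmetry gives $g_{kj}-g_{jk}=\log m_j-\log m_k$. On $R$, let $\hat f_j$ be the known value of $\log m_j$ or its estimate from Step 2. Choose the other $\hat f_j$ to minimize

$$
\sum_{\text{edges }jk}(\hat f_j-\hat f_k-\hat g_{kj}+\hat g_{jk})^2 .
$$

Let $\hat m_j$ be the projection of $e^{\hat f_j}$ onto $[1/\kappa,\kappa]$.

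### Step 4: Obtaining the other components

With the coordinate estimates $\hat\theta_j$ from Step 2, put, for $\ell<n$,

$$
\hat x_{j,\ell}=-\hat m_j\sum_{k\in\mathcal N_j\cup\{j\}}\hat\theta_{j;k,\ell},\qquad
\hat y_{jk,\ell}=\tfrac12\big(\hat m_j\hat\theta_{j;k,\ell}+\hat m_k\hat\theta_{k;j,\ell}\big).
$$

### The complete algorithm

For fixed $n,n_c,\nu,\kappa$, Steps 1–4 take polynomially many arithmetic operations in $L$ and $N$. If a step is undefined, the output is arbitrary. Let $\operatorname{err}(J)$ be the largest absolute error among the components $x_{j,\ell}$ and $y_{jk,\ell}$ with $j\in J$.

**Theorem 1 (Accuracy).** *Let the network belong to $\mathcal M_\kappa$, let $\emptyset\ne J\subseteq V$, and let $0<\alpha<1$. If $N\ge c\log(L/\alpha)$, then with probability at least $1-\alpha$ the algorithm returns the correct graph and*

$$
\operatorname{err}(J)\le c\sqrt{\mathcal K(J)\log(2/\alpha)/N}.
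$$

*Proof.* The conclusion of Proposition 2 fails with probability at most $\alpha/3$. When it holds, $\hat f-\log m$ is the sum of two terms.

The first is the harmonic extension of the errors on $R$. At each node it is a convex combination of those errors.

The second is $T=\mathcal L_R^{-1}\partial^\top$ applied to the edge errors, where $\partial$ is the incidence matrix without the columns in $R$. We have $TT^\top=\mathcal L_R^{-1}$, so $T$ maps a standard Gaussian vector to $\eta$. Its rows have Euclidean norm at most $\sqrt L$, and hence absolute sum $O(L)$. The remainders therefore contribute $O(Le^{-N/c})\lesssim N^{-1/2}$.

The leading edge errors $Z'_{jk}=Z_{g_{kj}}-Z_{g_{jk}}$ again satisfy (6). Thus $\sqrt N\,TZ'$ vanishes on $R$ and has sub-Gaussian increments dominated by those of $\eta$. Generic chaining and Talagrand's majorizing measure theorem [17, Sections 8.5–8.6] give, with probability at least $1-\alpha/3$,

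$$
\sqrt N\max_{j\in J}|(TZ')_j|\lesssim\sqrt{\log(2/\alpha)}\;\mathbb E\max_{j\in J}|\eta_j| .
$$

Three further kinds of terms enter Step 4 at $J$ and its neighbors:

- the harmonic terms;
- the coordinate errors $Z_g$;
- the differences $(TZ')_j-(TZ')_k$ along edges.

There are $O(|J|)$ of them, each of the form $a^\top Z$ with $\|a\|\lesssim1$. By (6) and a union bound, all are $O(\sqrt{\log(2|J|/\alpha)/N})$ with probability at least $1-\alpha/3$. Since $\hat m_j$ and $\theta_j$ are bounded, Step 4 multiplies these errors by at most a constant. ∎

## V. Required data length

The lower bound is local. It holds even for an estimator that is told the true network approximately.

**Definition 4 (Required data length).** Let $\mathcal S\in\mathcal M_\kappa$ have graph $G$, and let $\kappa'\ge\kappa$ be the constant fixed in the proof below. A network in $\mathcal M_{\kappa'}$ is *near* $\mathcal S$ if:

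- it has the same excited nodes and known masses;
- its graph is $G$, possibly with one extra edge;
- its components, and its matrices $C_k$ and $\Lambda$ in spectral norm, are within $1/\kappa$ of those of $\mathcal S$.

Let $N^*(\mathcal S,J,\varepsilon)$ be the least $N\ge1$ for which some estimator returns the correct graph and $\operatorname{err}(J)\le\varepsilon$, with probability at least $0.9$, for every network near $\mathcal S$.

Two tools are needed. First, suppose that a data record $X$ as in Lemma 1 is replaced by $X'=(I+T)X$, where $I+T$ and its inverse are bounded. Then the Kullback–Leibler divergence satisfies

$$
\mathrm{KL}(X'\,\|\,X)\lesssim\|T\|_F^2 . \tag{7}
$$

Indeed, the eigenvalues $d_i$ of the relative covariance are $\asymp1$, so $\sum_i(d_i-1-\log d_i)\lesssim\sum_i(d_i-1)^2\lesssim\|T\|_F^2$.

The second tool is a Gaussian comparison in the spirit of [18].

**Lemma 5.** *Let $\mu$ be a nondegenerate centered Gaussian measure, and let $\pi$ be a probability measure with a log-convex density relative to $\mu$. Then $\pi(x+\mathcal B)\le\mu(\mathcal B)$ for every $x$ and every closed symmetric convex set $\mathcal B$.*

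*Proof.* Translating $\pi$ translates its relative log-density and adds an affine function, so we may take $x=0$. Let $\phi$ be the even part of the density, which is convex.

Royen's theorem [14] states that closed symmetric convex sets are nonnegatively correlated under $\mu$. Applied to $\mathcal B$ and $\{\phi\le t\}$, it gives $\mu(\mathcal B\cap\{\phi>t\})\le\mu(\mathcal B)\mu(\phi>t)$. Integrate over $t\ge0$. ∎

**Theorem 2 (Required data length).** *There is a constant $\varepsilon_0>0$ such that, for every $\mathcal S\in\mathcal M_\kappa$, every nonempty $J\subseteq V$ and every $0<\varepsilon\le\varepsilon_0$,*

$$
N^*(\mathcal S,J,\varepsilon)\asymp\log L+\frac{\mathcal K(J)}{\varepsilon^2}.
$$

*Proof.* Adding an edge decreases $\mathcal L_R^{-1}$ in the semidefinite order, so it cannot increase $\mathcal K(J)$. The upper bound therefore follows from Theorem 1 for $\mathcal M_{\kappa'}$. For the lower bound, consider an estimator that succeeds with $N$ samples.

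*1) Alternative networks.* Let $\mathcal H$ be the space of pairs $(f,h)$ of functions on $V$ such that $f$ vanishes on $R$ and is harmonic outside $J\cup R$, while $h$ vanishes outside $J$. Put

$$
\mathcal Q(f,h)=\sum_{\text{edges }jk}(f_j-f_k)^2+\sum_jh_j^2 .
$$

By the maximum principle, $\|(f,h)\|_\infty$ is attained on $J$.

Fix a small constant $u_0>0$, and call $(f,h)$ *admissible* if $\|(f,h)\|_\infty\le u_0$. For such a pair, modify $\mathcal S$ by

$$
\begin{aligned}
x_{j,0}&\mapsto e^{f_j}(x_{j,0}+u_0e^{h_j}),&\qquad x_{j,\ell}&\mapsto e^{f_j}x_{j,\ell}\quad(\ell\ge1),\\
y_{jk,\ell}&\mapsto e^{(f_j+f_k)/2}y_{jk,\ell},& (C,\Lambda)&\mapsto(SCS^{-1},S\Lambda S),
\end{aligned}
$$

where $S=\operatorname{diag}(e^{f_j})$. All coefficient matrices change by $O(u_0)$. For small $u_0$, the new network is near $\mathcal S$, with $\kappa'=\max(2\kappa,\lceil1/u_0\rceil)$.

Divide its $j$-th equation by $e^{f_j}$. Since $f=0$ on $R$, the data obey

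$$
(A+E_{f,h})w=Br+v, \tag{8}
$$

where $v$ has its original law and

$$
(E_{f,h}w)_j=u_0\big(1+\phi(h_j)\big)w_j+\sum_{k,\ell}\phi\Big(\frac{f_k-f_j}2\Big)y_{jk,\ell}\Delta^\ell(w_j-w_k).
$$

Here $\phi(u)=e^u-1$ for $|u|\le u_0$. Extend $\phi$ smoothly to $\mathbb R$, with $|\phi|\le3u_0$ and bounded first and second derivatives. Then (8) defines a law for every $(f,h)\in\mathcal H$, and $\|(A+E_{f,h})^{-1}\|\le2\kappa$ on the unit disc.

*2) Curvature of the likelihood.* By Lemma 1 we can write $v=v'+\kappa^{-3/2}e'$ on $[1,N]$. Here $e'$ is standard white Gaussian noise and $v'$ is an independent Gaussian vector. Reveal $v'$ to the estimator. Up to terms independent of $(f,h)$, the negative log-likelihood is

$$
\Xi(f,h)=\frac{\kappa^3}2\sum_t\|(A+E_{f,h})w-Br-v'\|^2-N\log\big|\det\big(A_0+E_{f,h}(0)\big)\big| .
$$

Put $N'=N+\log L$. Let $\mathcal G$ be the event that every entry of $w$, $r$ and $v'$ has sum of squares at most $cN'$. By (2), $\mathcal G$ has probability at least $0.9$ under every law (8).

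Differentiate along a direction $(\dot f,\dot h)$, and put $d_j=\dot h_j^2+\sum_{k\in\mathcal N_j}(\dot f_j-\dot f_k)^2$. Row $j$ of $E_{f,h}$ has boundedly many nonzero coefficients. Their first derivatives are $O(\sqrt{d_j})$, and their second derivatives are $O(d_j)$. On $\mathcal G$, the second derivative of the sum of squares is therefore $O(N'\sum_jd_j)$.

With $F=A_0+E_{f,h}(0)$, the determinant contributes

$$
N\operatorname{tr}\big[(F^{-1}\dot F)^2-F^{-1}\ddot F\big]\lesssim N\Big(\|\dot F\|_F^2+\sum_{j,k}|\ddot F_{jk}|\Big)\lesssim N\sum_jd_j .
$$

Consequently, on $\mathcal G$ and at every point of $\mathcal H$,

$$
\ddot\Xi\le c_1N'\,\mathcal Q(\dot f,\dot h). \tag{9}
$$

*3) A free field prior.* Let $\xi$ be Gaussian on $\mathcal H$, with density proportional to $e^{-\mathcal Q/2}$. The precision matrix of its $f$-part on $J\setminus R$ is the corresponding Schur complement of $\mathcal L_R$. On $J$, that part therefore has the law of $\eta$. Its $h$-part is standard Gaussian on $J$. It follows that $\mathbb E\|\xi\|_\infty\asymp\sqrt{\mathcal K(J)}$. The median of $\|\xi\|_\infty$ has the same order, as for every Gaussian norm [15].

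Draw $(f,h)$ with the law of $\tau\xi$, where $\tau=K_0\varepsilon/\sqrt{\mathcal K(J)}$ and $K_0$ is a large constant. Given $K_0$, choose $\varepsilon_0$ so that $(f,h)$ is admissible with probability at least $0.9$. Then, with probability at least $0.81$, the pair is admissible and the estimator succeeds.

The values of $m_j$ and $x_{j,0}$ determine $f_j$ and $h_j$ in a Lipschitz manner. Hence all admissible pairs for which a given estimate succeeds lie in one translate of $\mathcal B=\{\|\cdot\|_\infty\le c_2\varepsilon\}$.

Suppose that $c_1N'\le\tau^{-2}$, and let $\mu$ be the law of $\tau\xi/\sqrt2$. The posterior density relative to $\mu$ is proportional to $\exp(\mathcal Q/(2\tau^2)-\Xi)$. By (9), it is log-convex on the event $\mathcal G$. Lemma 5 then bounds the posterior probability of admissibility and success by

$$
\mu(\mathcal B)=\mathbb P\Big(\|\xi\|_\infty\le\sqrt2\,c_2\sqrt{\mathcal K(J)}/K_0\Big)\le\tfrac12
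$$

for large $K_0$. The overall probability is at most $0.5+0.1<0.81$, a contradiction. Therefore

$$
N+\log L\gtrsim\mathcal K(J)/\varepsilon^2 . \tag{10}
$$

*4) Topology.* For each $k\notin\mathcal N_1\cup\{1\}$, add to $\mathcal S$ the coupling $y_{1k,0}=u_0$. This gives at least $L-\kappa-1$ networks near $\mathcal S$ with distinct graphs. If $E$ is the change in $A$, the new output is $w-(A+E)^{-1}Ew$. Since $E$ has rank one, (7) bounds each divergence from $\mathcal S$ by $O(N)$.

Fano's inequality gives $N\gtrsim\log L$ for large $L$. For bounded $L$ this follows from $N\ge1$. Combining it with (10) completes the proof. ∎

*Remark 2.* Parts 1–3 do not change the graph, and $\mathcal K(V)\ge\log L$. For $J=V$ and small $\varepsilon_0$, (10) alone therefore gives the lower bound. Knowing the topology then saves only a constant factor.

## VI. Examples

The cover time $t_{\rm cov}$ is the expected time that simple random walk needs to visit all nodes of $G$, from the worst starting node.

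**Corollary 1 (A single excitation).** *In Theorem 2, if $R$ consists of one node, then*

$$
N^*(\mathcal S,V,\varepsilon)\asymp\frac{t_{\rm cov}}{L\,\varepsilon^2}.
$$

*Proof.* Ding, Lee and Peres [19, Theorem 1.1] proved that $t_{\rm cov}$ equals, up to universal factors, the number of edges times $(\mathbb E\max_j\eta_j)^2$. Here the number of edges is $\asymp L$. Since $\eta$ is symmetric and vanishes at one node, $\mathbb E\max_j|\eta_j|\asymp\mathbb E\max_j\eta_j$. Feige's bound $t_{\rm cov}\gtrsim L\log L$ [20] absorbs the logarithms. ∎

Known cover times (see the references in [19, Section 1.1]) give the following orders.

| Graph with $L$ nodes | $\varepsilon^2N^*$ |
|---|---|
| Chain | $L$ |
| Square grid | $\log^2L$ |
| Complete binary tree | $\log^2L$ |
| Cubic grid | $\log L$ |
| Expander of bounded degree | $\log L$ |

The position of the excitation affects these lengths only by a constant factor. On a cubic grid, one excitation is as good in order as exciting every node. The same orders hold with no excitation at all, provided one mass is known.

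On a chain, further excitations help substantially. Take $K\le L/2$ equally spaced excited nodes. The field splits into $\asymp K$ independent Gaussian walks or bridges of length $\asymp L/K$. The maximum of each has a Gaussian tail at scale $\sqrt{L/K}$, and each has a coordinate with that order of standard deviation. Hence

$$
\varepsilon^2N^*\asymp\log L+(L/K)\log(2K).
$$

For local identification, the position of the excitation does matter. Taking $J=\{j\}$ in Theorem 2 gives

$$
N^*(\mathcal S,\{j\},\varepsilon)\asymp\log L+\frac{1+R_{\rm eff}(j,R)}{\varepsilon^2}.
$$

## VII. Discussion

### A. General noise models

The algorithm in [1] uses a polynomial noise model of known order, as Definition 1 does. The consistency theorem in [1] allows rational noise models. An estimator that must allow noise models of arbitrary order needs exponentially many samples, even when the actual disturbance is white.

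**Proposition 3 (Cost of the noise order).** *Let $\mathcal S\in\mathcal M_\kappa$, and let $j\notin R$ have graph distance $d$ from the excited nodes. Let $p\in\{1,2,\dots,\infty\}$, and let $\varepsilon>0$ be below a small constant. There is a network $\mathcal S'$, not necessarily in $\mathcal M_\kappa$, with the following properties.*

- *It differs from $\mathcal S$ only in $m_j$ and in the noise model.*
- *Its noise filter is monic, stable and stably invertible. It is a polynomial of degree at most $n_c+n+p$, or rational if $p=\infty$.*
- *Estimating $m_j$ within $\varepsilon$, with probability $0.9$ under both networks, requires $N\gtrsim\varepsilon^{-2}e^{\min(p,d)/c}$.*

*Proof.* Increase $m_j$ by $3\varepsilon$, and let $E$ be the resulting change in $A$. Let $\Pi$ consist of the first $p$ Taylor terms of $A^{-1}$. Use the noise filter $(I+E\Pi)C$, which is stably invertible for small $\varepsilon$. Absorbing its constant term into $\Lambda$ makes it monic. With $v=Aw-Br$, the new output satisfies

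$$
w'-w=-(A+E)^{-1}E\big[A^{-1}Br+(A^{-1}-\Pi)v\big].
$$

Row $j$ of $A^{-1}B$ has norm $O(\rho^d)$ on the unit disc, by the argument of [21]. Indeed, for a small constant $c$, the series $A^{-1}=cA^*\sum_i(I-cAA^*)^i$ converges geometrically. Its $i$-th term connects only nodes within distance $2i+1$.

Also, $A^{-1}-\Pi=O(\rho^p)$. The perturbation of the record therefore has rank at most $N$ and norm $O(\varepsilon\rho^{\min(p,d)})$. By (7), the divergence is $O(N\varepsilon^2\rho^{2\min(p,d)})$. Pinsker's inequality requires it to be $\gtrsim1$. ∎

### B. Input design

For one excited node and $J=V$, the lower bound persists for any input with $\sum_tr(t)^2\le\kappa N$, including inputs chosen from past outputs. Such a policy leaves $\Xi$ unchanged. The response to $r$ has energy $O(N)$, so $\mathcal G$ still has probability at least $0.9$, and (10) follows as before. Input design at bounded power thus improves only the constant.

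### C. Limitations

The results assume Gaussian signals, measurement of all nodes, zero initial conditions, and exact validity of the discrete-time model. The constants are not optimized. Uniform stability excludes growing networks with only one connection to the ground, which [1] allows. The sharp data length for those networks remains open.

## VIII. Conclusion

For the uniformly stable, bounded-degree networks of Definition 2, the data length needed for local or full identification has been determined up to constant factors. The result covers every such graph and every choice of reference and target nodes. Effective resistance governs the accuracy at a single node, and the cover time governs full identification from one excitation. These rates rely on the disturbances being informative. With an unrestricted noise model, the cost is at least exponential in the distance to the excitation.
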